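\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\overline{\mathbb{H}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\conv}{conv}

\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{theorem}[lemma]{\sc Theorem}

\title[No Tequila Rule Works for All Large $n$]{No Symmetric Tequila Rule
Works for All Large $n$: Influence and Independence When the Number of
Players Varies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper continues the study of the symmetric games of Steel and Taylor
and of Molitor. Each of $n$ players tosses a fair coin, and succeeds with
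probability $p_k$ when exactly $k$ players have her outcome. The vectors
$(p_1,\dots,p_n)$ for which the coins influence the successes, while the
successes are pairwise independent, form the space $\GST_n$. We ask whether
one sequence $p_1,p_2,\dots$ can give a point of $\GST_n$ for every large
$n$. It cannot: a sequence that gives independence for all but finitely many
$n$ is constant. On the other hand, there is a $\delta>0$ such that, for
every set $S$ with at most $\delta m$ elements in $[1,m]$ for each $m$, some
strictly decreasing sequence gives a point of $\GST_n$ for all $n\in S$.
This sequence decays like $k^{-1-\sqrt2}$, and its covariances at the
remaining $n$ are exponentially small.
\end{abstract}

\maketitle

\section{Introduction}
In this paper we study influence and independence when the rule of a game is
fixed and the number of players is not. The causes $C_1,\dots,C_n$ are
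independent fair coins. Given the causes, the effects $E_1,\dots,E_n$ occur
independently, and $E_i$ has probability $p_k$ if exactly $k$ causes,
counting $C_i$, agree with $C_i$. Following \cite{taylor}, $\Ind_n$ is the
set of $(p_1,\dots,p_n)\in[0,1]^n$ for which the effects are pairwise
independent, $\Inf_n$ is the set for which every cause can change the
probability of every effect, and $\GST_n=\Ind_n\cap\Inf_n$.

Sober and Steel \cite{sober} found the point
$(1,\frac12,\frac13)\in\GST_3$. Steel and Taylor \cite{taylor} proved that
$\GST_n$ is infinite for $n\ge3$ and connected for $n\ge8$. Molitor
\cite{molitor} settled its connectedness for $n=5,6,7$, and proposed the
model for cheater organisms, office workers and commuters. These results
treat one $n$ at a time, and the points they produce change with $n$. In
Molitor's scenarios, however, it is natural to regard $p_k$ as a property of
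the room or the road, which stays the same when the number of participants
changes.

We therefore call an infinite sequence $\bp=(p_1,p_2,\dots)$ in $[0,1]$ a
\emph{rule}, and say that it \emph{works for $n$} if
$(p_1,\dots,p_n)\in\GST_n$. For example, $p_k=1/k$ works for $3$ but not for
$4$. Is there a rule that works for all large $n$? As far as we know, this
question has not been considered. Counting parameters suggests that there
should be such a rule, since each new player brings one new equation and one
new unknown, and any finite number of equations may be discarded. We prove
that there is none, even without the influence requirement.

\begin{theorem}\label{thm:no}
If a rule $\bp$ satisfies $(p_1,\dots,p_n)\in\Ind_n$ for all sufficiently
large $n$, then $\bp$ is constant. Moreover, for every $N\ge2$ there is an
$M\ge N$ such that $(p_1,\dots,p_n)\in\Ind_n$ for all $N\le n\le M$ implies
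$p_1=\dots=p_M$.
\end{theorem}

The obstruction is not visible at any order in $1/n$, and it disappears when
only a small proportion of the population sizes is prescribed.

\begin{theorem}\label{thm:yes}
There is a $\delta>0$ with the following property. Let $S$ be a set of
positive integers with $|S\cap[1,m]|\le\delta m$ for all $m\ge1$. Then some
strictly decreasing rule $\bp$ works for every $n\in S$. It can be chosen so
that $p_k\sim c\,k^{-1-\sqrt2}$ with $c>0$, and so that the covariance of
two effects tends to $0$ exponentially as $n\to\infty$ through all integers.
\end{theorem}

Section 3 proves Theorem \ref{thm:no} by locating the singularities of a
generating function of $\bp$, in the manner of Hadamard's multiplication
theorem \cite{hadamard}. Section 4 finds the exponent $1+\sqrt2$ and an
approximate solution, which Section 5 corrects to prove Theorem
\ref{thm:yes}. Section 6 returns to the applications.

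\section{Background Information}
For sequences $\bx,\by$ and $j\ge0$, define the symmetric bilinear form
\begin{align*}
B_j(\bx,\by)={}&\frac1{2^{j+1}}\sum_{k=0}^{j}\binom jk
 (x_{k+2}y_{k+2}+x_{k+1}y_{j-k+1})\\
&-\frac1{4^{j+1}}\Bigg(\sum_{k=0}^{j+1}\binom{j+1}kx_{k+1}\Bigg)
 \Bigg(\sum_{k=0}^{j+1}\binom{j+1}ky_{k+1}\Bigg).
\end{align*}
With $n=j+2$ players, the covariance of two effects is $B_j(\bp,\bp)$. This
is $-\Psi$ in the notation of \cite{molitor}. By Propositions 3.1 and 3.2 of
\cite{taylor}, independence is equivalent to $B_{n-2}(\bp,\bp)=0$, and
influence is equivalent to $p_k\ne p_{n-k+1}$ for some $k\le n$.

For $x_k=\theta^{k-1}$ and $y_k=\phi^{k-1}$, the binomial theorem gives
\begin{equation}\label{eq:geo}
2^{j+1}B_j(\bx,\by)=(\theta+\phi)^j+\theta\phi(1+\theta\phi)^j
-\left(\frac{(1+\theta)(1+\phi)}2\right)^{j+1}.
\end{equation}
If instead $|x_k|\le\theta^{k-1}$ and $|y_k|\le\phi^{k-1}$ with
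$\theta,\phi\in[0,1]$, the same computation with absolute values gives
\begin{equation}\label{eq:bound}
|B_j(\bx,\by)|\le2\left(\frac{1+\theta\phi}2\right)^j .
\end{equation}

Adding a constant to $\bx$ does not change $B_j(\bx,\bx)$, by Pascal's rule
(see also Proposition 5.1 of \cite{taylor}). Also, $B_{n-2}(\bx,\bx)$ is a
quadratic in $x_n$ with leading coefficient $2^{1-n}-4^{1-n}\ne0$. These two
facts give our first lemma.

\begin{lemma}\label{lem:const}
If $n\ge2$, $x_1=\dots=x_{n-1}$ and $B_{n-2}(\bx,\bx)=0$, then $x_n=x_1$.
\end{lemma}

\begin{lemma}\label{lem:growth}
If $\bx$ is real and $B_j(\bx,\bx)=0$ for all large $j$, then
$\tau=\limsup|x_k|^{1/k}$ is at most $1$.
\end{lemma}
\begin{proof}
For large $n=j+2$ we have
\begin{equation}\label{eq:pos}
\sum_k\binom jkx_{k+2}^2=\frac1{2^{j+1}}
\Bigg(\sum_k\binom{j+1}kx_{k+1}\Bigg)^2-\sum_k\binom jkx_{k+1}x_{j-k+1}.
\end{equation}
If $|x_k|\le A4^k$ for $k<n$, it follows that
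$x_n^2\le2^{2-n}(x_n^2+A^225^n)+A^28^n$. Hence $|x_n|\le A4^n$, provided $n$
exceeds a bound independent of $A$. By induction, $\tau<\infty$.

Suppose that $\tau>1$. The left side of \eqref{eq:pos} has generating
function $\sum_kx_{k+2}^2z^k/(1-z)^{k+1}$, which diverges for
$1/(1+\tau^2)<z<1$. Its exponential growth rate is therefore at least
$1+\tau^2$. The growth rate of the right side is at most
$\max\{(1+\tau)^2/2,\,2\tau\}<1+\tau^2$, a contradiction.
\end{proof}

We next recall some complex analysis. A linear form $\lambda$ on $\C[s]$ is
\emph{carried} by a compact set $K$ if
$|\lambda(h)|\le C_V\sup_V|h|$ for every bounded neighborhood $V$ of $K$.
Such a form is called an analytic functional. Put
\[
G_\lambda(z)=\sum_{k\ge0}\lambda(s^k)z^{-k-1},\qquad
\widehat\lambda(w)=\lambda(e^{sw}).
\]
We use the following classical facts.
\begin{itemize}
\item[(F1)] The functional $\lambda$ is carried by $K$ if and only if
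$G_\lambda$ continues holomorphically to the unbounded component of $\C-K$.
If $\C-K$ is connected, then $\lambda$ acts on functions holomorphic near
$K$, by contour integration against $G_\lambda$ \cite[Ch.~1]{bg}.
\item[(F2)] (P\'olya \cite{polya}, \cite[Ch.~5]{boas}.) If $\lambda\ne0$,
it has a smallest convex carrier $K$, and for each $w\in\C$,
\[
\limsup_{r\to\infty}r^{-1}\log|\widehat\lambda(rw)|=\max_{s\in K}\re(sw)
\qquad(w\ne0).
\]
\item[(F3)] (Aronszajn \cite{aronszajn}.) If $K_1,K_2$ are compact, a
function holomorphic off $K_1\cup K_2$ and vanishing at infinity is the sum
of two such functions, one holomorphic off $K_1$ and one off $K_2$.
\end{itemize}
For a polynomial $f(\theta,\phi)$, we write $f_*(\lambda\otimes\lambda')$
for the functional $h\mapsto(\lambda\otimes\lambda')(h\circ f)$. If
$\lambda,\lambda'$ are carried by $K,K'$, the definition shows that it is
carried by $f(K\times K')$.

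Let $\HH$ be the closed upper half-plane. If $\lambda$ has a carrier
$K\subset\HH$, then $G_\lambda$ is holomorphic for $\im z<0$. We call a real
point \emph{regular} if $G_\lambda$ continues across it from below, and
write $\Sigma(\lambda)$ for the closed set of real points that are not
regular. By (F1), $\Sigma(\lambda)\subset K\cap\R$. The functional
$s\lambda\colon h\mapsto\lambda(sh)$ has
$G_{s\lambda}=zG_\lambda-\lambda(1)$, so $\Sigma(s\lambda)$ and
$\Sigma(\lambda)$ agree away from $0$.

\begin{lemma}\label{lem:lift}
{\rm(a)} If $\lambda$ is carried by a real interval $[c,d]$, then it is
carried by the graph $\Gamma=\{t+i\psi(t):c\le t\le d\}$ of a continuous
function with $0\le\psi(t)\le(t-c)/10$, where
$\Gamma\cap\R=\Sigma(\lambda)\cup\{c,d\}$.

{\rm(b)} If $\lambda$ is carried by a rectangle $[c,d]+i[0,h]$, $h>0$, and
$\Sigma(\lambda)=\emptyset$, then it is carried by $[c,d]+i[\varepsilon,h]$
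for some $\varepsilon>0$.
\end{lemma}
\begin{proof}
(a) Let $r(t)\le1$ be the largest radius, at most $1$, of a disc about $t$
to which $G_\lambda$ continues from below. This function is continuous and
vanishes exactly on $\Sigma(\lambda)$. Take
$\psi(t)=\min\{r(t),t-c,d-t\}/10$. Using the continuation under the graph,
and the original $G_\lambda$ elsewhere, we obtain a holomorphic function on
$\C-\Gamma$. Now apply (F1).

(b) By compactness, $G_\lambda$ continues from below to a half-plane
$\im z<\varepsilon$. The part of this half-plane outside the rectangle is
connected, so the continuation agrees there with $G_\lambda$. Apply (F1)
again.
\end{proof}

\section{Independence for all large $n$}
We show that every real sequence $\bx$ with $B_j(\bx,\bx)=0$ for all large
$j$ is constant. Suppose that $\bx$ is a nonconstant one.

Define $\nu(\theta^k)=x_{k+1}$ and $P=\widehat\nu$. By Lemma
\ref{lem:growth}, $\nu$ is carried by the closed unit disc. Put
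\begin{gather*}
f_0=\theta+\phi,\qquad f_1=\tfrac12(1+\theta)(1+\phi),\qquad
f_2=1+\theta\phi,\\
\lambda_0=f_{0*}(\nu\otimes\nu),\qquad
\lambda_1=s\,f_{1*}(\nu\otimes\nu),\qquad
\lambda_2=(s-1)f_{2*}(\nu\otimes\nu).
\end{gather*}
Applying $\nu\otimes\nu$ to \eqref{eq:geo}, we find
\begin{equation}\label{eq:main}
\lambda_0=\lambda_1-\lambda_2+\chi,\qquad\text{where }
\chi(s^j)=2^{j+1}B_j(\bx,\bx).
\end{equation}
By assumption, $\chi$ is carried by $\{0\}$ and $q=\widehat\chi$ is a
polynomial. Since $\bx$ is nonconstant, Lemma \ref{lem:const} shows that
$q\ne0$. Note also that $\widehat\lambda_0=P^2$.

\begin{lemma}\label{lem:interval}
The functional $\nu$ is carried by $[0,1]$.
\end{lemma}
\begin{proof}
Let $K$ be its smallest convex carrier. By (F2), the smallest convex carrier
of $\lambda_0$ is $2K$. Thus \eqref{eq:main} gives
\begin{equation}\label{eq:hull}
2K\subset\conv\big(\{0\}\cup f_1(K\times K)\cup f_2(K\times K)\big).
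\end{equation}
Suppose that $h=\max_K|\im\theta|$ is positive. For $\theta,\phi\in K$,
\begin{align*}
|\im f_1|&\le\tfrac12|1+\re\theta||\im\phi|
 +\tfrac12|1+\re\phi||\im\theta|,\\
|\im f_2|&\le|\re\theta||\im\phi|+|\re\phi||\im\theta|.
\end{align*}
Both right sides are at most $2h$. Equality would require $|\re\theta|=1$
and $|\im\theta|=h$, which is impossible in the unit disc. This contradicts
\eqref{eq:hull}, so $K\subset[-1,1]$. Then $f_1,f_2\ge0$ on $K\times K$, and
\eqref{eq:hull} gives $K\subset[0,1]$.
\end{proof}

It follows that $\lambda_1$ is carried by $[\frac12,2]$ and $\lambda_2$ by
$[1,2]$. Let
\[
Z=\Sigma(\nu)\cup\{0,1\},
\]
and let $\Gamma$ be a graph carrying $\nu$, as in Lemma \ref{lem:lift}(a).
The nonzero points of $\Gamma$ and $1+\Gamma$ have arguments in $[0,\pi/8]$.
Hence each $f_i$ maps $\Gamma\times\Gamma$ into $\HH$. Its value is real
only if $\theta,\phi\in Z$, or if $i=2$ and $\theta\phi=0$, in which case
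the value is $f_2(0,0)$. Therefore
\begin{equation}\label{eq:sing}
\Sigma(\lambda_i)\subset f_i(Z\times Z)\qquad(i=0,1,2).
\end{equation}
The next lemma is a partial converse.

\begin{lemma}\label{lem:square}
Let $a\in\Sigma(\nu)$ be an isolated point of $Z$. If $(a,a)$ is the only
point of $Z\times Z$ at which $f_1$ takes the value $f_1(a,a)$, then
$f_1(a,a)\in\Sigma(\lambda_1)$.
\end{lemma}
\begin{proof}
Let $\Gamma'$ and $\Gamma''$ be the parts of $\Gamma$ where
$|\re\theta-a|\le\eta$ and $|\re\theta-a|\ge\eta$, with $\eta>0$ so small
that $\Gamma'\cap\R=\{a\}$. By (F3), $\nu=\nu'+\nu''$, where the summands
are carried by $\Gamma'$ and $\Gamma''$. Since $a$ is regular for $\nu''$,
it is not regular for $\nu'$.

Put $\mu=f_{1*}(\nu'\otimes\nu')$. Then $\Sigma(\mu)\subset\{f_1(a,a)\}$.
The difference $f_{1*}(\nu\otimes\nu)-\mu$ is carried by
$f_1(\Gamma\times\Gamma'')\subset\HH$, which does not contain $f_1(a,a)$. If
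the lemma fails, we therefore have $\Sigma(\mu)=\emptyset$.

Since $\re f_1>0$ on $\Gamma\times\Gamma$, Lemma \ref{lem:lift}(b) shows
that $\mu$ is carried by a rectangle in the open first quadrant. As
$|s^{iy}|=e^{-y\arg s}$, there is a $c>0$ such that
\[
\big|\nu'\big((1+\theta)^{iy}\big)\big|^2=|\mu(s^{iy})|=O(e^{-2cy})
\qquad(y\to+\infty).
\]
By (F2), the functional $h\mapsto\nu'(h(\log(1+\theta)))$ has a convex
carrier in the strip $c\le\im\zeta\le\pi/8$. Mapping back by
$\theta=e^\zeta-1$, we see that $\nu'$ has a carrier in the open upper
half-plane. Then $a$ is regular for $\nu'$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:Z}
We have $0\in\Sigma(\nu)$ and $Z\cap(0,\frac34)\subset\{\frac12\}$.
\end{lemma}
\begin{proof}
For every $\varepsilon>0$, as $y\to+\infty$, equation \eqref{eq:main} gives
\begin{equation}\label{eq:neg}
P(-y)^2=q(-y)+\widehat\lambda_1(-y)+O(e^{-(1-\varepsilon)y}),\qquad
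\widehat\lambda_1(-y)=O(e^{-(1/2-\varepsilon)y}).
\end{equation}
If $0$ were regular for $\nu$, the continuation of $G_\nu$ to a small disc
about $0$ would agree with $G_\nu$ on that disc minus $[0,1]$, which is
connected. Then $\nu$ would be carried by some $[c,1]$ with $c>0$, and
$P(-y)\to0$. This contradicts \eqref{eq:neg}, since $q\ne0$.

By \eqref{eq:neg}, $q(-y)>0$ for large $y$. Taking square roots, we get
\begin{equation}\label{eq:sqrt}
P(-y)=A(y)+\frac{\widehat\lambda_1(-y)}{2A(y)}+O(e^{-(1-\varepsilon)y})
\qquad(y\ge y_0)
\end{equation}
for every $\varepsilon>0$, where $A(y)$ is one branch of $\sqrt{q(-y)}$. If
$y_0$ is large, $A$ and $1/A$ are holomorphic, with polynomial growth, on
the sector $-3\pi/4\le\arg(y-y_0)\le0$. For $\re z<0$, put
\[
T(z)=\int_{y_0}^\infty A(y)e^{zy}\,dy,\qquad
V(z)=\int_{y_0}^\infty\frac{e^{zy}}{2A(y)}\,dy .
\]
Rotating the ray of integration through this sector continues $T$ and $V$ to
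\[
W=\{z\ne0:-3\pi/2<\arg z<\pi/4\}.
\]
For $\re z<0$ we have $G_\nu(z)=-\int_0^\infty P(-y)e^{zy}dy$. So
\eqref{eq:sqrt} gives
\begin{equation}\label{eq:G}
G_\nu(z)=-T(z)-\lambda_1\big(V(z-s)\big)+H(z),
\end{equation}
where $H$ is holomorphic for $\re z<1$.

Let $z_0\in(0,1)$ lie outside $f_1(Z\times Z)$. This set contains
$\Sigma(\lambda_1)\cup\{\frac12,2\}$, so $\lambda_1$ is carried by a graph
$\Gamma_1\subset\HH$ over $[\frac12,2]$ that misses $z_0$. The first two
terms of \eqref{eq:G} are holomorphic on the open set
$\{z\in W:z-\Gamma_1\subset W\}$, which contains the left half-plane, the
lower half-plane and $z_0$. Hence $z_0$ is regular for $\nu$. We have shown
that
\[
Z\cap(0,1)\subset f_1(Z\times Z).
\]
Since $f_1\ge\frac12$ on $[0,1]^2$, the set $Z$ misses $(0,\frac12)$. It
follows that $f_1\ge\frac34$ on $Z\times Z$, except for
$f_1(0,0)=\frac12$. This proves the lemma.
\end{proof}

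\begin{proof}[Proof of Theorem \ref{thm:no}]
By Lemma \ref{lem:Z},
\begin{equation}\label{eq:Z}
Z\subset\{0,\tfrac12\}\cup[\tfrac34,1].
\end{equation}
Lemma \ref{lem:square} with $a=0$ gives $\frac12\in\Sigma(\lambda_1)$. The
point $\frac12$ is regular for $\lambda_2$ and $\chi$, so
$\frac12\in\Sigma(\lambda_0)\subset Z+Z$. By \eqref{eq:Z}, this forces
$\frac12\in Z$, that is, $\frac12\in\Sigma(\nu)$.

The only solution of $(1+\theta)(1+\phi)=\frac94$ in $Z\times Z$ is
$\theta=\phi=\frac12$. Lemma \ref{lem:square} with $a=\frac12$ therefore
gives $\frac98\in\Sigma(\lambda_1)$. But \eqref{eq:Z} shows that no two
points of $Z$ have sum $\frac98$, and that no two have product $\frac18$. By
\eqref{eq:sing}, the point $\frac98$ is regular for $\lambda_0$ and
$\lambda_2$. It is also regular for $\chi$, which contradicts
\eqref{eq:main}. This proves the first assertion, for all real sequences.

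For the second, suppose that for arbitrarily large $M$ there is a
nonconstant $\bx\in\R^M$ with $B_{n-2}(\bx,\bx)=0$ for $N\le n\le M$. By
Lemma \ref{lem:const}, $x_1,\dots,x_{N-1}$ are not all equal. Translate and
scale so that $x_1=0$ and $\max_{k<N}|x_k|=1$. Each later $x_n$ is a root of
a quadratic with fixed nonzero leading coefficient, whose other coefficients
are polynomials in $x_1,\dots,x_{n-1}$. So each coordinate is bounded
independently of $M$. A diagonal subsequence converges to a nonconstant real
sequence satisfying the equations for all $n\ge N$, which we have just shown
to be impossible.
\end{proof}

\section{The exponent $1+\sqrt2$}
We now look for rules whose covariances are very small. Steel and Taylor
\cite[\S4.2]{taylor} used geometric sequences, with a ratio depending on
$n$. We use mixtures of geometric sequences. Let $\sigma>0$ and
$0<a_0\le\frac1{10}$. Let $g(a)=\sum c_ia^i$ be a real power series that
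converges for $|a|<2a_0$, with $c_0=1$. Define
\begin{equation}\label{eq:base}
\bar p_k=\int_0^{a_0}(1-2a)^{k-1}a^{\sigma-1}g(a)\,da .
\end{equation}
By Watson's lemma,
\begin{equation}\label{eq:asym}
\bar p_k\sim\Gamma(\sigma)(2k)^{-\sigma},\qquad
\bar p_k-\bar p_{k+1}\sim2\Gamma(\sigma+1)(2k)^{-\sigma-1}.
\end{equation}
With $\theta=1-2a$ and $\phi=1-2b$, equation \eqref{eq:geo} becomes
\begin{equation}\label{eq:ab}
B_j(\bx,\by)=\sum_{\kappa=0}^2\omega_\kappa(u_\kappa)(1-u_\kappa)^j,
\qquad u_\kappa=a+b-\kappa ab,
\end{equation}
where $\omega_0(u)=\frac12$, $\omega_1(u)=u-1$ and $\omega_2(u)=\frac12-u$.

\begin{lemma}\label{lem:series}
Put $\rho=\sigma-1$ and
\[
e_m=\sum_{\substack{i+i'+l=m+2\\ i,i'\ge0,\ l\ge2}}
\frac{2^{l-1}-1}{l!}\,\Gamma(\rho+i+l)\Gamma(\rho+i'+l)
\big[(\rho+i)(\rho+i')-l\big]c_ic_{i'} .
\]
Then
\[
B_j(\bar\bp,\bar\bp)=\int_0^{a_0}(1-u)^j\sum_{m\ge0}
\frac{e_mu^{2\sigma+m+1}}{\Gamma(2\sigma+m+2)}\,du+O\big((1-a_0)^j\big).
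\]
\end{lemma}
\begin{proof}
Integrate \eqref{eq:ab} in $a$ and $b$. The region $u_\kappa\ge a_0$
contributes $O((1-a_0)^j)$. Since $u_\kappa\ge\max(a,b)$, the cutoff in
\eqref{eq:base} has no effect where $u_\kappa<a_0$. There the density of
$u_\kappa$ under $a^{\alpha-1}b^{\beta-1}da\,db$ is
\[
\int_0^ua^{\alpha-1}(u-a)^{\beta-1}(1-\kappa a)^{-\beta}da
=\sum_{l\ge0}\kappa^lh_lu^{\alpha+\beta+l-1},\qquad
h_l=\frac{\Gamma(\alpha+l)\Gamma(\beta+l)}{l!\,\Gamma(\alpha+\beta+l)} .
\]
Multiply by $\omega_\kappa(u)$ and sum over $\kappa$. The coefficient of
$u^{\alpha+\beta+l-1}$ vanishes for $l=0,1$, and for $l\ge2$ it is
\[
(2^{l-1}-1)(h_l-h_{l-1})=(2^{l-1}-1)
\frac{\Gamma(\alpha+l-1)\Gamma(\beta+l-1)}{l!\,\Gamma(\alpha+\beta+l)}
\big[(\alpha-1)(\beta-1)-l\big].
\]
Now take $\alpha=\sigma+i$ and $\beta=\sigma+i'$, and sum against
$c_ic_{i'}$. The rearrangement is valid because $h_l>0$ and the three
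densities remain finite when each $c_i$ is replaced by $|c_i|$.
\end{proof}

In particular, the covariance with $n$ players is
\[
\tfrac12\Gamma(\sigma+1)^2\big((\sigma-1)^2-2+o(1)\big)\,n^{-2\sigma-2}.
\]
For rules of the form \eqref{eq:base}, the effects in a large game are thus
negatively correlated if $\sigma<1+\sqrt2$ and positively correlated if
$\sigma>1+\sqrt2$. From now on we take $\sigma=1+\sqrt2$ and $\rho=\sqrt2$.

\begin{lemma}\label{lem:conv}
There is a real power series $g$, with $c_0=1$ and positive radius of
convergence, for which every $e_m$ vanishes.
\end{lemma}
\begin{proof}
We have $e_0=0$. For $m\ge1$, the coefficient $c_m$ occurs in $e_m$ only in
the terms $(i,i',l)=(m,0,2)$ and $(0,m,2)$. These add up to
\[
\rho\,m\,\Gamma(\rho+2)\Gamma(\rho+m+2)\,c_m .
\]
So the equations $e_m=0$ determine $c_1,c_2,\dots$ in turn.

To bound the other terms, assume $i\ge i'$ and put $x=\rho+l$. Then
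\[
\frac{\Gamma(x+i)\Gamma(x+i')}{\Gamma(x+i+i')\Gamma(x)}
=\prod_{h=0}^{i'-1}\frac{x+h}{x+i+h}\le\frac{x}{\rho+i'} .
\]
Here $x+i+i'=\rho+m+2$. Also
$|(\rho+i)(\rho+i')-l|\le(\rho+m+2)(\rho+i')$. Hence the factor multiplying
$c_ic_{i'}$ in $e_m$ has absolute value at most
\[
(\rho+m+2)\,\Gamma(\rho+m+2)\,2^l\,\Gamma(\rho+l+1)/l! .
\]
It follows that, for an absolute constant $C$,
\[
|c_m|\le C\sum_{\substack{i+i'\le m\\ i,i'<m}}3^{m-i-i'}|c_i||c_{i'}|
\qquad(m\ge1).
\]
Thus $g$ is majorized by the formal series $Y(a)$ with $Y(0)=1$ and
\[
Y-1=C\left(\frac{Y^2}{1-3a}-2Y+1\right).
\]
The right side and its derivative in $Y$ vanish at $(a,Y)=(0,1)$. By the
implicit function theorem, $Y$ converges near $0$.
\end{proof}

Fix this $g$. Fix $a_0$ so small that $g$ converges for $|a|<2a_0$, that
$g>0$ on $[0,a_0]$, and that $\bar p_1<\frac12$. Then $\bar\bp$ is a
strictly decreasing rule, and
\begin{equation}\label{eq:small}
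B_j(\bar\bp,\bar\bp)=O\big((1-a_0)^j\big).
\end{equation}

\section{Independence on sets of small density}
We remove the error \eqref{eq:small} on a sparse set of indices. Call a set
$J$ of positive integers \emph{$d$-sparse} if $|J\cap[0,x]|\le dx$ for all
$x>0$. The first lemma is a form of the classical estimate behind the gap
theorems for power series (see \cite{polya}).

\begin{lemma}\label{lem:gap}
Let $J$ be $d$-sparse, with $0<d<1$, and let
$h(\zeta)=\sum_{j\in J}h_je^{j\zeta}$ be a finite sum. Then
\[
|h_j|\le5e^{\gamma(d)j}\max_{|\zeta|=4d}|h(\zeta)|,\qquad
\text{where }\gamma(d)=2d+2d\log(2e/d).
\]
\end{lemma}
\begin{proof}
Let $F(z)=\prod_{i\in J,\,i\ne j}(1-z^2/i^2)$. The $m$th element of $J$ is
at least $m/d$. So $F$ is majorized by $\sinh(\pi dz)/(\pi dz)$, and
$|F^{(m)}(0)|\le(\pi d)^m$. By Cauchy's estimates,
\[
|h_jF(j)|=\Bigg|\sum_{m\ge0}\frac{F^{(m)}(0)h^{(m)}(0)}{m!}\Bigg|
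\le\sum_{m\ge0}(\pi/4)^m\max_{|\zeta|=4d}|h|\le5\max_{|\zeta|=4d}|h| .
\]
Since $\sum_{i\in J,\,i\ge2j}i^{-2}\le d/j$, the factors of $F(j)$ with
$i\ge2j$ have product at least $e^{-2dj}$. There are $m\le2dj$ other
factors, each of modulus at least $|i-j|/(2j)$. Each distance $|i-j|$ occurs
at most twice, so their product has modulus at least
$m!/(4j)^m\ge(m/(4ej))^m\ge(d/(2e))^{2dj}$.
\end{proof}

Put $b_1=a_0/2$ and $r=1-b_1$. For a polynomial $f$ and $b\in\C$, define
\[
\Phi(b)=\sum_{\kappa=0}^2\int_0^{a_0}a^{\sigma-1}g(a)\,
\omega_\kappa(u_\kappa)f(u_\kappa)\,da,\qquad u_\kappa=b+a(1-\kappa b).
\]
We estimate $f$ in terms of $\Phi$, using Abel's device for reducing an
integral equation of the first kind to one of the second kind.

\begin{lemma}\label{lem:abel}
There are constants $\varepsilon,C>0$, $r_0\in(0,r)$ and $t\in(0,1)$, with
$(1+t^2)/2<r$, such that every polynomial $f$ satisfies
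\[
\max_{|u-b_1|\le\varepsilon}|f(u)|\le
C\Big(\max_{|1-2b|\le t}|\Phi(b)|+\max_{|1-u|\le r_0}|f(u)|\Big).
\]
\end{lemma}
\begin{proof}
The functions
\begin{align*}
K_0(w,b)&=\sum_\kappa\omega_\kappa(b+w)(1-\kappa b)^{-\sigma}
 g\Big(\frac w{1-\kappa b}\Big),\\
K_1(w,b)&=\int_0^1\tau^{2-\sigma}(1-\tau)^{\sigma-1}
 K_0\big((1-\tau)w,\,b+\tau w\big)\,d\tau
\end{align*}
are holomorphic near $(0,b_1)$; the integral converges since $\sigma<3$. By
strict convexity of $x^{1-\sigma}$,
\[
K_0(0,b_1)=\tfrac12\big(1+(1-2b_1)^{1-\sigma}\big)-(1-b_1)^{1-\sigma}>0 .
\]
Hence $K_1(0,b_1)>0$. Put $K_2(u,b)=(u-b)^2K_1(u-b,b)$. Choose
$0<\eta\le a_0/10$ so small that, for $|w|\le\eta$ and $|b-b_1|\le3\eta$,
these kernels are holomorphic, $K_1(0,b)\ne0$, and
\begin{equation}\label{eq:eta}
\eta\,\big|(\partial_b^3K_2)(b+w,b)\big|\le|K_1(0,b)| .
\end{equation}
Put $r_0=r-\eta/2$ and $t=1-2b_1+4\varepsilon$, where
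$0<\varepsilon\le\eta/10$ is so small that $(1+t^2)/2<r$. This is possible
because $1-2b_1+2b_1^2<r$.

Let $\Lambda$ be the sum of the two maxima on the right side of the lemma,
and let $D$ be the disc $|1-u|\le r_0$. Implied constants below do not
depend on $f$. Write $I_c$ for the closed $c$-neighborhood of
$[b_1,b_1+\eta]$ in $\C$.

Let $b\in I_{2\varepsilon}+[0,\eta]$. Then $|1-2b|\le t$, so
$|\Phi(b)|\le\Lambda$. In the $\kappa$th integral defining $\Phi(b)$,
replace the path by the segment from $0$ to $\eta/(1-\kappa b)$, followed by
the segment from there to $a_0$. At the two ends of the second segment,
$|1-u_\kappa|$ is at most $r-\eta+2\varepsilon$ and $r-a_0/2+3\eta$. So
$u_\kappa$ stays in $D$ along it, and it contributes $O(\Lambda)$. On the
first segment put $a=w/(1-\kappa b)$. We obtain
\begin{equation}\label{eq:first}
\int_0^\eta w^{\sigma-1}K_0(w,b)f(b+w)\,dw=O(\Lambda).
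\end{equation}

Now let $b\in I_{2\varepsilon}$. Apply \eqref{eq:first} at $b+v$, multiply
by $v^{2-\sigma}$, and integrate over $0\le v\le\eta$. Where $v+w\ge\eta$ we
have $b+v+w\in D$, so this region contributes $O(\Lambda)$. In the remaining
triangle, use $v+w$ and $\tau=v/(v+w)$ as variables. The result is
\[
\int_b^{b+\eta}K_2(u,b)f(u)\,du=O(\Lambda)\qquad(b\in I_{2\varepsilon}).
\]
The left side is holomorphic in $b$, so its third derivative is $O(\Lambda)$
on $I_\varepsilon$. The terms coming from the upper limit involve $f$, $f'$
and $f''$ at $b+\eta$. They are $O(\Lambda)$, since $D$ contains the disc of
radius $\eta/4$ about that point. As $K_2$ vanishes to second order at
$u=b$, we are left with
\[
-2K_1(0,b)f(b)+\int_b^{b+\eta}\partial_b^3K_2(u,b)f(u)\,du=O(\Lambda).
\]
By \eqref{eq:eta},
\[
|f(b)|\le\tfrac12\max_{0\le w\le\eta}|f(b+w)|+O(\Lambda)
\qquad(b\in I_\varepsilon).
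\]
Each such point $b+w$ lies in $I_\varepsilon$ or in $D$. Taking the maximum
over $b\in I_\varepsilon$ gives $\max_{I_\varepsilon}|f|=O(\Lambda)$.
\end{proof}

Fix $r_1$ with $\max\{1-a_0,\ r_0,\ (1+t^2)/2\}<r_1<r$. For real sequences
$\by=(y_k)_{k\ge1}$ and $E=(E_j)_{j\in J}$, put
\[
\|\by\|=\sup_k|y_k|\,t^{1-k},\qquad\|E\|_J=\sup_{j\in J}|E_j|\,r_1^{-j}.
\]

\begin{lemma}\label{lem:linear}
There are $d,j_0,C_1>0$ with the following property. If $J$ is $d$-sparse,
$\min J\ge j_0$ and $\|E\|_J<\infty$, then there is a real sequence $\by$
with $\|\by\|\le C_1\|E\|_J$ and $2B_j(\bar\bp,\by)=E_j$ for all $j\in J$.
\end{lemma}
\begin{proof}
Choose $d\in(0,1)$ so small that $r_1e^{\gamma(d)}<r$, and that
$|re^\zeta-r|\le\varepsilon$ for $|\zeta|=4d$. Let $(z_j)_{j\in J}$ be real
and finitely supported. Write
\[
\sum_jz_jB_j(\bar\bp,\by)=\sum_k\ell_ky_k,\qquad
\|\ell\|_1=\sum_k|\ell_k|\,t^{k-1},
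\]
and let $f(u)=\sum_jz_j(1-u)^j$. By \eqref{eq:ab},
$\Phi(b)=\sum_k\ell_k(1-2b)^{k-1}$. Hence $|\Phi(b)|\le\|\ell\|_1$ when
$|1-2b|\le t$. Apply Lemma \ref{lem:gap} to $h(\zeta)=f(1-re^\zeta)$, sum
the resulting geometric series, and then apply Lemma \ref{lem:abel}. This
gives
\[
\sum_j|z_j|r_1^j\le C'\Big(\|\ell\|_1+\sum_j|z_j|r_0^j\Big),
\]
with $C'$ independent of $J$. Choose $j_0$ with
$C'(r_0/r_1)^{j_0}\le\frac12$. Then $\sum_j|z_j|r_1^j\le2C'\|\ell\|_1$.

The map $\ell\mapsto\frac12\sum_jz_jE_j$ is therefore a well-defined linear
form, of norm at most $C'\|E\|_J$, on a subspace of the weighted $\ell^1$
space. By the Hahn--Banach theorem it is represented by a sequence $\by$
with $\|\by\|\le C'\|E\|_J$. Taking $z$ supported at a single index $j$
gives $2B_j(\bar\bp,\by)=E_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:yes}]
We may assume that $S$ is nonempty. Let $J=\{n-2:n\in S\}$. The hypothesis
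gives $\min S\ge1/\delta$. So if $\delta$ is small, $J$ is $d$-sparse and
$\min J\ge j_0$.

We use the iteration from Graves's open mapping theorem \cite{graves}. Start
with $\by^0=0$. Given $\by^m$, put
$E^m_j=B_j(\bar\bp+\by^m,\bar\bp+\by^m)$. By Lemma \ref{lem:linear}, choose
$\bz^m$ with $2B_j(\bar\bp,\bz^m)=-E^m_j$ on $J$ and
$\|\bz^m\|\le C_1\|E^m\|_J$. Set $\by^{m+1}=\by^m+\bz^m$. Then
$E^{m+1}_j=B_j(2\by^m+\bz^m,\bz^m)$ on $J$, and \eqref{eq:bound} gives
\[
\|E^{m+1}\|_J\le2\big(2\|\by^m\|+\|\bz^m\|\big)\|\bz^m\| .
\]
By \eqref{eq:small}, $\xi=\|E^0\|_J$ tends to $0$ with $\delta$, uniformly
in $S$. If $\xi\le1/(20C_1^2)$, induction gives
$\|E^m\|_J\le2^{-m}\xi$ and $\|\by^m\|\le2C_1\xi$. So $\by^m$ converges to a
sequence $\by$ with $\|\by\|\le2C_1\xi$, and $\bp=\bar\bp+\by$ satisfies
$B_j(\bp,\bp)=0$ for all $j\in J$.

The differences $\bar p_k-\bar p_{k+1}$ are positive. By \eqref{eq:asym},
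they are bounded below by a fixed positive multiple of $t^{k-1}$. For small
$\delta$, therefore, $\bp$ decreases strictly to $0$ and $p_1<1$. Thus $\bp$
is a rule, and it has influence for every $n\ge2$, because $p_1\ne p_n$. It
follows that $\bp$ works for every $n\in S$.

Finally, \eqref{eq:asym} gives $p_k\sim\Gamma(\sigma)(2k)^{-\sigma}$. For
every $j$, equations \eqref{eq:bound} and \eqref{eq:small} give
\[
B_j(\bp,\bp)=B_j(\bar\bp,\bar\bp)+B_j(2\bar\bp+\by,\by)
=O\big((1-a_0)^j\big)+O\Big(\big(\tfrac{1+t}2\big)^j\Big).\qedhere
\]
\end{proof}

\section{Consequences for Applications of the Model}
Consider a symmetric version of Molitor's commuters \cite{molitor}. Each
person picks one of two routes by a fair coin, and her chance of arriving on
time depends only on how many people take her route. An observer who knows
the joint law of two arrivals for one population size may find them
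independent, although the commuters affect one another. Theorem \ref{thm:no}
says that varying the size exposes the interaction. If crowding matters at
all, then two arrivals are correlated for infinitely many $n$.

Theorem \ref{thm:yes} limits what this observer can expect. Even when every
additional commuter makes a route strictly worse, the arrivals can be
exactly pairwise independent for all multiples of any given integer
$L\ge1/\delta$, or for all large primes, or for all $n$ with
$N\le n<N+\lfloor\delta N\rfloor$. At the other sizes the covariance is
exponentially small, while the harm $p_k-p_{k+1}$ done by one more commuter
decays only like $k^{-2-\sqrt2}$.

We have not classified the sets of sizes for which one rule can work, and we
give no numerical value for $\delta$. The least $M$ in Theorem \ref{thm:no}
is at least $N+\lfloor\delta N\rfloor$, but our compactness argument gives
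no upper bound for it. The first assertion of that theorem would be false
with ``all odd $n$'' in place of ``all sufficiently large $n$'', since a
rule that alternates between two values gives independence for every odd
$n\ge3$ \cite[\S4.1]{taylor}. That rule has no influence at those sizes. We
do not know whether some rule works for all large odd $n$, or for all large
even $n$.

\end{document}
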